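\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Sharp Prophet Inequalities for Optimal Multiple Stopping\\ under $g$-expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the value of an optimal multiple stopping problem under Knightian uncertainty with the value of a prophet, who knows all rewards in advance. Both use the same $g$-expectation, whose generator $g=g(z)$ is deterministic and Lipschitz with $g(0)=0$. The rewards are bounded, nonnegative and determined by the Brownian increments over successive periods. We look for the best constant valid for all such rewards and all period lengths. For every exercise constraint that is closed under taking subsets, this constant takes at most two values. It is the classical constant if $g$ is convex. For all non-convex $g$ it is one and the same number, given by a deterministic problem. With $L$ rights and at least $L(L+1)$ dates, this number is $1-(\frac{L}{L+1})^L$, which tends to $1-1/e$ while the classical constant tends to $1$. We also show that the constant $1/2$ holds for all these generators under a refracting period or a matroid constraint, and that for non-convex $g$ the worst constant over all constraints on $N$ dates is of order $N^{-1/2}$. When the period length is fixed, the best constant tends to $1$ with the number of rights if and only if $g$ is convex.
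\end{abstract}

\textbf{Key words}: optimal multiple stopping, prophet inequality, Knightian uncertainty, $g$-expectation

\textbf{MSC-classification}: 60G40, 60H10

\section{Introduction}

An optimal multiple stopping problem describes the holder of a contract who may collect a reward on several dates, subject to restrictions on their number and spacing. The standard example is the swing option, see \cite{CT}. If the holder does not trust a single probability measure, she faces Knightian uncertainty and her evaluation becomes nonlinear. Single stopping in this situation is treated in \cite{CR} and \cite{R}. For several rights, Li \cite{L} used the $g$-expectation of Peng \cite{P} and reduced the problem to a sequence of single stopping problems, and \cite{LSSS} gives dual representations for sub-additive evaluations. The reduction works as in the linear theory. Finer properties of the solution are more delicate, and Section 4 of \cite{L} obtains them only for special generators, such as sublinear or superlinear ones. One would like to know which generators preserve the conclusions of the linear theory, and what replaces these conclusions for the others.

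We answer this question for prophet inequalities. These state that, for independent nonnegative rewards, the holder can secure a fixed fraction of what she would get with perfect foresight. Under a linear expectation the best fraction for one right is $1/2$ (see \cite{KS}), and it is about $0.745$ for identically distributed rewards (see \cite{CFHOV}, \cite{HK}). With $L$ rights it is at least $1-1/\sqrt{L+3}$ by \cite{A}, a bound improved in \cite{JMZ}. Foresight is therefore almost worthless for a contract with many rights. The fraction $1/2$ holds for every matroid constraint by \cite{KW}, and a fraction of order $1/\log^2N$ holds for every downward closed constraint on $N$ dates by \cite{Ru}. The proofs use the linearity of the expectation. Kleer and van Leeuwaarden \cite{KL}, who study a robust seller with one right, mention robust prophet inequalities and multiple selections as directions for further work. We are not aware of earlier prophet inequalities for multiple stopping under $g$-expectation.

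Our main result is a dichotomy. Let $g=g(z)$ be deterministic and Lipschitz with $g(0)=0$. Let each reward be a bounded nonnegative functional of the Brownian increments in its own period, and consider the best constant over all such rewards and all period lengths. If $g$ is convex, this constant is the classical one for every downward closed constraint (Theorem \ref{tconv}). If $g$ is not convex, it equals a number that does not depend on $g$ (Theorem \ref{tmain}). No intermediate value occurs, however small the failure of convexity. The second case contains every nonlinear concave generator, that is, every ambiguity-averse holder in this class. It includes the $\kappa$-ignorance model of \cite{CE} for each $\kappa>0$.

We then compute the new constant for the main types of contracts. In the following table, the middle column combines Theorem \ref{tconv} with the works cited above, except for the refracting period. That row and the last column are proved in Section 5.
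\begin{center}
\begin{tabular}{l|c|c}
constraint & $g$ convex & $g$ not convex\\ \hline
$L$ rights, $N\geq L(L+1)$ dates & $\geq 1-1/\sqrt{L+3}$ & $1-(\frac{L}{L+1})^L$\\
two rights, $N\geq 6$ dates & $\geq 0.614$ & $5/9$\\
one right, identical rewards, worst $N$ & $\approx 0.745$ & $1-1/e$\\
$L$ rights, refracting period $\delta\geq2$, $N\geq 2$ & $1/2$ & $1/2$\\
worst matroid & $1/2$ & $1/2$\\
worst constraint on $N$ dates & $\geq \mathrm{const}/\log^2N$ & of order $N^{-1/2}$
\end{tabular}
\end{center}
The examples showing that the last column is sharp may need long periods. We do not determine the constants for a prescribed period length. We do prove that, for each fixed period length, the constant for $L$ rights tends to $1$ if and only if $g$ is convex (Theorem \ref{tfixed}). This covers the discrete-time model of \cite{L}, where the periods have length one.

The proof starts from the fact that the holder's value depends on a reward $\xi$ only through the function $h(\lambda)=\cE[(\xi-\lambda)^+]$. This function is convex when $g$ is convex. The main difficulty is to show that, for any other $g$, it can take every nonincreasing $1$-Lipschitz shape, up to scaling and a small error, while the prophet's value is as large as this shape allows. As nothing is known about $g$ except that convexity fails somewhere, we do not write the rewards down. We consider the set of all triples of $g$-expectations that can be produced at large scale. This set is convex, and its tangent planes impose a functional inequality on $g$. If the set were too small, this inequality would force $g$ to be convex.

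Section 2 formulates the problem and compares it with a deterministic one. The convex case is treated in Section 3 and the non-convex case in Section 4. Section 5 contains the explicit constants and the result for a fixed period length.

\section{Optimal multiple stopping with independent rewards}

Let $B$ be the canonical $d$-dimensional Brownian motion on the Wiener space $(\Omega,\cF,P_0)$, with augmented filtration $(\cF_t)_{t\geq0}$. We write $E$ for the expectation under $P_0$. The following assumption is in force throughout the paper.

\begin{assumption}\label{ag}
The generator $g:\bR^d\to\bR$ satisfies $g(0)=0$ and $|g(z)-g(z')|\leq\kappa|z-z'|$ for some $\kappa>0$.
\end{assumption}

For a square-integrable and $\cF_T$-measurable $\xi$, the conditional $g$-expectation is defined by the backward stochastic differential equation (BSDE)
\[
\cE_t[\xi]=\xi+\int_t^Tg(Z_s)ds-\int_t^TZ_sdB_s .
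\]
Since $g(0)=0$, it does not depend on the choice of $T<\infty$. We set $\cE=\cE_0$. For a progressively measurable $\theta$ with $|\theta|\leq\kappa$, let $E^\theta$ be the expectation under the Girsanov measure that makes $B-\int_0^\cdot\theta_sds$ a Brownian motion on $[0,T]$. We denote by $\xi^{[t]}=\xi(B_{t+\cdot}-B_t)$ the functional $\xi$ applied to the increments after time $t$, and we use the same notation for events.

\begin{lemma}\label{lbasic}
The $g$-expectation has the following properties.
\begin{description}
\item[(1)] $\cE_t$ is monotone, and $\cE_s[\cE_t[\xi]]=\cE_s[\xi]$ for $s\leq t$. If $\eta$ and $A$ are $\cF_t$-measurable, then $\cE_t[\xi+\eta]=\cE_t[\xi]+\eta$ and $\cE_t[\one_A\xi]=\one_A\cE_t[\xi]$. If $g$ is convex, so is $\cE_t$.
\item[(2)] For any $\xi,\eta$ there is $\theta$ with $|\theta|\leq\kappa$ and $\cE_t[\xi]-\cE_t[\eta]=E^\theta[\xi-\eta|\cF_t]$. In particular, for bounded $\cF_{t+s}$-measurable $\xi$,
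\begin{equation}\label{eshort}
|\cE_t[\xi]-E[\xi|\cF_t]|\leq\|\xi\|_\infty(e^{\kappa^2s}-1)^{1/2}.
\end{equation}
\item[(3)] If $\xi$ is bounded, $\eta$ is a bounded $\cF_t$-measurable vector and $\varphi$ is Lipschitz, then $\cE_t[\varphi(\eta,\xi^{[t]})]=\cE[\varphi(y,\xi)]|_{y=\eta}$.
\end{description}
\end{lemma}

\begin{proof}
For (1), see \cite{CHMP}, \cite{EPQ} and \cite{P}. The first claim in (2) is the usual linearization $g(Z)-g(Z')=\theta\cdot(Z-Z')$. To get \eqref{eshort}, take $\eta=0$ and use the Cauchy--Schwarz inequality, noting that the Girsanov density over $[t,t+s]$ has conditional second moment at most $e^{\kappa^2s}$. For constant $\eta$, (3) follows from uniqueness for the BSDE, because $g$ depends only on $z$. By (1) it extends to simple $\eta$, and then to all $\eta$ by uniform approximation.
\end{proof}

The contract can be exercised at the times $k\Delta$, $k=1,\dots,N$, where $\Delta>0$ is the period length. We refer to $k$ as a date.

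\begin{assumption}\label{ax}
The reward at date $k$ is $X(k)=\xi_k^{[(k-1)\Delta]}$, where $\xi_k$ is bounded, nonnegative and $\cF_\Delta$-measurable.
\end{assumption}

We call the rewards \emph{identical} if $\xi_1=\dots=\xi_N$. A \emph{constraint} is a family $\cC$ of subsets of $\{1,\dots,N\}$ that is closed under taking subsets and contains a nonempty set. The swing contract with $L$ rights and refracting period $\delta\in\{1,2,\dots\}$ corresponds to
\[
\cC_{N,L,\delta}=\{S:\ |S|\leq L,\ |k-l|\geq\delta\text{ for all distinct }k,l\in S\}.
\]
We write $\cC_{N,L}=\cC_{N,L,1}$ and $S+k=S\cup\{k\}$. A \emph{policy} is a random set $S\in\cC$ with $\{k\in S\}\in\cF_{k\Delta}$ for all $k$. Its elements are the successive stopping times. The values of the holder and of the prophet are
\[
V=\sup_{S\text{ policy}}\cE\Big[\sum_{k\in S}X(k)\Big],\qquad W=\cE[\Pi(X(1),\dots,X(N))],\qquad\text{where }\ \Pi(x)=\max_{S\in\cC}\sum_{k\in S}x_k .
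\]
The best constant in the prophet inequality is
\[
c_g(\cC)=\inf V/W,
\]
where the infimum runs over all $\Delta>0$ and all rewards satisfying Assumption \ref{ax} with $W>0$. The infimum over identical rewards is denoted by $c^{\id}_g(\cC)$. For $g=0$ we obtain the classical constants $c_0(\cC)$ and $c_0^{\id}(\cC)$.

We now introduce a deterministic problem. Let $\cH$ be the set of nonincreasing $1$-Lipschitz functions $h:[0,\infty)\to[0,\infty)$ that vanish for large arguments. We extend them by $h(\lambda)=h(0)-\lambda$ for $\lambda<0$ and by $h(\infty)=0$. Given $h=(h_1,\dots,h_N)\in\cH^N$, put $v_N\equiv0$ and, for $I\in\cC$ with $I\subset\{1,\dots,k-1\}$,
\begin{equation}\label{erec}
v_{k-1}(I)=\begin{cases}v_k(I)+h_k\big(v_k(I)-v_k(I+k)\big),& I+k\in\cC,\\ v_k(I),& I+k\notin\cC.\end{cases}
\end{equation}
Define
\[
v(h)=v_0(\emptyset),\qquad w(h)=\inf_{p\in[0,\infty)^N}\Big\{\Pi(p)+\sum_{k=1}^Nh_k(p_k)\Big\},\qquad c_*(\cC)=\inf_{h:\,w(h)>0}\frac{v(h)}{w(h)} .
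\]
Let $c_*^{\id}(\cC)$ be the same infimum restricted to $h_1=\dots=h_N$. For convex $h_k$, the quantity $w(h)$ is the dual form of the ex-ante relaxation used in \cite{A}, \cite{JMZ} and \cite{LS}. Here the $h_k$ need not be convex.

We call $h\in\cH$ a \emph{lattice function} if, for some finite set $\Lambda$ of positive integers, called its \emph{levels},
\[
h(\lambda)=\sum_{x\in\Lambda}\min\{1,(x-\lambda)^+\},\qquad\lambda\geq0 .
\]

\begin{lemma}\label{lstab}
If $h_k\leq h_k'+\varepsilon$ for all $k$, where $\varepsilon\geq0$, then $v(h)\leq v(h')+N\varepsilon$ and $w(h)\leq w(h')+N\varepsilon$. Replacing each $h_k$ by $Rh_k(\cdot/R)$, $R>0$, multiplies $v$ and $w$ by $R$. The constants $c_*$ and $c_*^{\id}$ do not change if only lattice functions are admitted.
\end{lemma}

\begin{proof}
The map $(a,b)\mapsto a+h_k(a-b)$ is nondecreasing in both variables and commutes with adding the same constant to both. This gives the first claim for $v$ by backward induction. The claim for $w$ and the scaling are immediate. Finally, let $h_k^n$ be the linear interpolation of the values $\lfloor nh_k(j/n)\rfloor$ at the integers $j\geq0$. It is a lattice function within distance $2$ of $nh_k(\cdot/n)$. Hence $v(h^n)/n\to v(h)$ and $w(h^n)/n\to w(h)$.
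\end{proof}

The first part of the next lemma is the backward induction of \cite{L}, adapted to Assumption \ref{ax}.

\begin{lemma}\label{lred}
Let Assumption \ref{ax} hold and put $h_k(\lambda)=\cE[(\xi_k-\lambda)^+]$. Then $h\in\cH^N$, $V=v(h)$ and $W\leq w(h)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lbasic}(1), $h_k\in\cH$ and the formula for $h_k$ remains valid for $\lambda<0$. For a policy $S$, let $S_k=S\cap\{1,\dots,k\}$ and $G_k=\sum_{j\in S_k}X(j)+v_k(S_k)$. Consider the event $\{S_{k-1}=I\}$. If $I+k\notin\cC$, then $G_k=G_{k-1}$ on it. Otherwise
\[
G_k\leq\sum_{j\in I}X(j)+v_k(I)+\big(X(k)-v_k(I)+v_k(I+k)\big)^+,
\]
with equality if the holder exercises exactly when $X(k)\geq v_k(I)-v_k(I+k)$. By Lemma \ref{lbasic} and \eqref{erec}, applying $\cE_{(k-1)\Delta}$ to the right-hand side gives $G_{k-1}$. Thus $\cE[G_N]\leq v(h)$, with equality for this threshold policy.

For the prophet, we have $\Pi(X)\leq\Pi(p)+\sum_k(X(k)-p_k)^+$ for every $p\in[0,\infty)^N$. Conditioning backward in time shows that the last sum has $g$-expectation $\sum_kh_k(p_k)$.
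\end{proof}

\begin{theorem}\label{tbetween}
For every generator $g$ and every constraint $\cC$,
\[
c_*(\cC)\leq c_g(\cC)\leq c_0(\cC),\qquad c^{\id}_*(\cC)\leq c^{\id}_g(\cC)\leq c^{\id}_0(\cC).
\]
\end{theorem}

\begin{proof}
The lower bounds follow from Lemma \ref{lred}. For the upper bounds, let $Y_1,\dots,Y_N$ be independent, bounded and nonnegative. Choose functions $f_k$ such that $\xi_k=f_k(B_\Delta/\sqrt\Delta)$ has the law of $Y_k$ under $P_0$, taking them equal if the laws are equal. By \eqref{eshort}, as $\Delta\to0$, the values $V$ and $W$ converge to the classical values for $Y_1,\dots,Y_N$.
\end{proof}

\begin{remark}
The bound $V\geq c_*(\cC)W$ does not use the BSDE. Its proof applies to every monotone, local, translation invariant and time-consistent evaluation under which the conditional value of $(X(k)-\lambda)^+$ at the previous date is deterministic. An example is the exponential certainty equivalent with bounded independent rewards. The lower bounds on $c_*$ in Section 5 therefore hold for all such evaluations.
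\end{remark}

\section{Prophet inequalities: the convex case}

When $g$ is convex, each reward can be replaced by a classical one that has the same value for the holder and at least the same value for the prophet.

\begin{lemma}\label{lconv}
Let $g$ be convex and let $\xi\geq0$ be bounded and $\cF_\Delta$-measurable. Then there is a bounded random variable $Y\geq0$ such that $\cE[(\xi-\lambda)^+]=E[(Y-\lambda)^+]$ for all $\lambda\geq0$. Moreover, $\cE[\varphi(\xi)]\leq E[\varphi(Y)]$ for every convex, nondecreasing and $1$-Lipschitz function $\varphi$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
Since $\cE$ is monotone and convex, the function $h(\lambda)=\cE[(\xi-\lambda)^+]$ is a convex element of $\cH$. Take $Y$ with $P_0(Y>\lambda)=-h'(\lambda+)$. We can write $\varphi(x)=\varphi(0)+\int(x-\lambda)^+\mu(d\lambda)$ with a probability measure $\mu$ on $[0,\infty]$. If $\mu$ has finite support, the convexity of $\cE$ gives
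\[
\cE[\varphi(\xi)]\leq\varphi(0)+\int h(\lambda)\mu(d\lambda)=E[\varphi(Y)] .
\]
The general case follows by uniform approximation on a bounded interval.
\end{proof}

\begin{theorem}\label{tconv}
If $g$ is convex, then $c_g(\cC)=c_0(\cC)$ and $c_g^{\id}(\cC)=c_0^{\id}(\cC)$ for every constraint $\cC$.
\end{theorem}

\begin{proof}
Given $\xi_1,\dots,\xi_N$, take independent $Y_1,\dots,Y_N$ as in Lemma \ref{lconv}. They have the same law if the rewards are identical. By Lemma \ref{lred}, $V$ is the classical value of the holder for $Y_1,\dots,Y_N$. The function
\[
\Pi_k(x_1,\dots,x_k)=E[\Pi(x_1,\dots,x_k,Y_{k+1},\dots,Y_N)]
\]
is convex, nondecreasing and $1$-Lipschitz in each variable. Lemmas \ref{lbasic}(3) and \ref{lconv} yield
\[
\cE_{(k-1)\Delta}[\Pi_k(X(1),\dots,X(k))]\leq\Pi_{k-1}(X(1),\dots,X(k-1)).
\]
Hence $W\leq E[\Pi(Y_1,\dots,Y_N)]$. This proves $c_g\geq c_0$ and $c_g^{\id}\geq c_0^{\id}$. The reverse inequalities are part of Theorem \ref{tbetween}.
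\end{proof}

\section{Prophet inequalities: the non-convex case}

In this section we show that every non-convex generator attains the lower bounds of Theorem \ref{tbetween}. Non-convexity enters only through the closed set
\[
D=\{(s,r)\in[0,\infty)^2:\ g(sz+rz')\leq sg(z)+rg(z')\text{ for all }z,z'\in\bR^d\}.
\]
Inequalities of this type with $s+r>1$ were studied by Matkowski and Pycia \cite{MP}. The next lemma is a version of their result, and we include a proof for continuous functions.

\begin{lemma}\label{lfun}
If $D$ contains a point $(s,r)$ with $0<s<1\leq s+r$, then $g$ is convex.
\end{lemma}

\begin{proof}
Suppose that $s+r=1$. If $g$ exceeded one of its chords somewhere on a segment, consider the first point of the segment at which the excess is maximal. Writing it as $sz+rz'$, with $z$ and $z'$ on the segment on either side of it, contradicts $(s,r)\in D$.

Suppose that $s+r>1$, and let $\mathcal T=\{t>0:g(tz)\leq tg(z)\text{ for all }z\}$. This set is closed in $(0,\infty)$ and stable under products. It contains $1$, and it contains $s$ because $g(0)=0$. If $t,t'\in\mathcal T$, then $st+rt'\in\mathcal T$. In particular $s+r\in\mathcal T$.

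Thus $\log\mathcal T$ is a closed additive semigroup with elements of both signs, and therefore a group. Indeed, let $a$ and $b$ be elements of opposite signs. By Dirichlet's approximation theorem, $ma+nb$ can be made arbitrarily close to $0$ with positive integers $m,n$. So $-a$ is a limit of elements $(m-1)a+nb$.

It follows that $1+rs^{n-1}=s^{-1}(s+rs^n)\in\mathcal T$ for all $n\geq1$. The closed group $\log\mathcal T$ is therefore not discrete, and $\mathcal T=(0,\infty)$. Using $t$ and $1/t$, we see that $g$ is positively homogeneous. Now $(s,r)\in D$ says that $g$ is sub-additive, so $g$ is convex.
\end{proof}

Fix numbers $M>K\geq1$. A \emph{pair} means two disjoint events $A,A'$ that belong to $\cF_T$ for some finite $T$. For a pair and a scale $R>0$, set
\begin{equation}\label{eF}
\begin{split}
F_1&=R^{-1}\cE[R(K\one_A+M\one_{A'})],\qquad F_2=R^{-1}\cE[RM\one_{A'}],\\
F_3&=R^{-1}\cE[R(\one_A+(M-K)\one_{A'})].
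\end{split}
\end{equation}
The first two numbers will bound the holder's gain from above, and the third will bound the prophet's gain from below. For $y\in\bR^3$, let
\[
e_R(y)=\inf_{(A,A')}\max\{F_1-y_1,\ F_2-y_2,\ y_3-F_3,\ 0\},\qquad\Gamma=\{y:\lim_{R\to\infty}e_R(y)=0\}.
\]
Each $e_R$ is $1$-Lipschitz. Hence $\Gamma$ is closed, and $e_R\to0$ uniformly on compact subsets of $\Gamma$. The set $\Gamma$ is stable under increasing $y_1$ or $y_2$ and under decreasing $y_3$. Since $F_3\leq F_1$, its points satisfy $y_3\leq y_1$. The pairs $(\emptyset,\emptyset)$, $(\Omega,\emptyset)$ and $(\emptyset,\Omega)$ show that
\begin{equation}\label{ethree}
(0,0,0),\quad(K,0,1),\quad(M,M,M-K)\ \in\ \Gamma .
\end{equation}

\begin{lemma}\label{lflow}
The set $\Gamma$ is convex. Moreover, let $y\in\bR^3$, $z_1,z_2,z_3\in\bR^d$ and $t>0$ be such that
\[
y+(z_1\cdot u,\ z_2\cdot u,\ z_3\cdot u)\in\Gamma\quad\text{for all }u\in\bR^d\text{ with }|u|\leq\kappa t.
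\]
Then $y+t\,(g(z_1),g(z_2),g(z_3))\in\Gamma$.
\end{lemma}

\begin{proof}
Let $Y$ be an $\cF_T$-measurable random vector with values in a compact set $Q\subset\bR^3$. We claim that
\begin{equation}\label{epaste}
e_R(R^{-1}\cE[RY])\leq\max_Qe_R,
\end{equation}
where $\cE$ acts on each coordinate. Take $\eta>\max_Qe_R$. By compactness, $Q$ has a finite Borel partition $(Q_j)$ with the following property: for each $j$, the numbers \eqref{eF} of some pair $(A_j,A_j')$ satisfy $F_1\leq x_1+\eta$, $F_2\leq x_2+\eta$ and $F_3\geq x_3-\eta$ for all $x\in Q_j$. Put
\[
A=\bigcup_j\big(\{Y\in Q_j\}\cap A_j^{[T]}\big),\qquad A'=\bigcup_j\big(\{Y\in Q_j\}\cap(A_j')^{[T]}\big).
\]
Lemma \ref{lbasic} gives $\cE_T[R(K\one_A+M\one_{A'})]\leq R(Y_1+\eta)$, together with the corresponding upper bound for the second payoff and lower bound for the third. Applying $\cE$ proves \eqref{epaste}.

To prove convexity, let $Y$ take two given values in $\Gamma$ with given probabilities, and let $T\to0$ with $R$ fixed. By \eqref{eshort} and \eqref{epaste}, the value of $e_R$ at the convex combination is at most the larger of its values at the two points. Now let $R\to\infty$.

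For the second claim, let $\pi$ be the projection onto the closed ball of radius $\kappa t$ centred at $0$. Put $T=tR$ and $Y_i=y_i+z_i\cdot\pi(B_T/R)$. Then $Y$ takes values in a compact subset of $\Gamma$ that does not depend on $R$. The BSDE with terminal value $z_i\cdot B_T$ is solved by $z_i\cdot B_s+(T-s)g(z_i)$. Lemma \ref{lbasic}(2) therefore gives
\[
|\cE[RY_i]-Ry_i-Tg(z_i)|\leq|z_i|\sup_{|\theta|\leq\kappa}E^\theta[(|B_T|-\kappa T)^+]\leq|z_i|\sqrt{dT},
\]
where we used $|B_T|-\kappa T\leq|B_T-\int_0^T\theta_sds|$. So $R^{-1}\cE[RY_i]\to y_i+tg(z_i)$ as $R\to\infty$, and we conclude by \eqref{epaste}.
\end{proof}

\begin{proposition}\label{ppair}
Suppose that $g$ is not convex, and let $K\geq1$ and $\varepsilon\in(0,1)$. For every sufficiently large $M$, there exist $R>0$ and a pair $(A,A')$ such that
\[
F_1\leq1,\qquad F_2\leq\varepsilon,\qquad F_3\geq1-\varepsilon .
\]
\end{proposition}

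\begin{proof}
Put $\beta=\varepsilon/3$. By Lemma \ref{lfun}, every point of $D$ with $\beta/K\leq s\leq1-\beta$ has $s+r<1$. These points form a compact set. So for all sufficiently large $M$,
\begin{equation}\label{egap}
(s,r)\in D,\quad s\geq\frac\beta K,\quad s+r\geq1-\frac{K+1}M\qquad\Longrightarrow\qquad s>1-\beta .
\end{equation}
Fix such an $M>K$. For $a,b\geq0$ define $\Psi(a,b)=\max\{c:(a,b,c)\in\Gamma\}$. This function is concave and nondecreasing, and $0\leq\Psi(a,b)\leq a$.

Let $(a,b)\in(0,\infty)^2$ be a point where $\Psi$ is differentiable, with gradient $(s,r)$. We claim that $(s,r)\in D$. Take $z,z'\in\bR^d$ and put $z''=sz+rz'$. By differentiability, there is $\omega(t)=o(t)$ such that for small $t>0$
\[
(a,\ b,\ \Psi(a,b)-\omega(t))+(z\cdot u,\ z'\cdot u,\ z''\cdot u)\in\Gamma\quad\text{whenever }|u|\leq\kappa t.
\]
Lemma \ref{lflow} implies that
\[
\Psi(a+tg(z),\,b+tg(z'))\geq\Psi(a,b)-\omega(t)+tg(z'').
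\]
Subtracting $\Psi(a,b)$, dividing by $t$ and letting $t\to0$, we get $sg(z)+rg(z')\geq g(z'')$. This proves the claim.

Assume in addition that $a\leq1-\beta$. A concave function lies below its tangent planes, so for all $a',b'\geq0$,
\[
\Psi(a',b')\leq\Psi(a,b)+s(a'-a)+r(b'-b)\leq1-\beta+sa'+rb'.
\]
The last two points in \eqref{ethree} now give $s\geq\beta/K$ and $s+r\geq1-(K+1)/M$. Hence $s>1-\beta$ by \eqref{egap}.

Since $\Psi$ is differentiable almost everywhere, there is $b\in(0,\beta)$ such that it is differentiable at $(a,b)$ for almost every $a$. Integrating in $a$ gives $\Psi(1-\beta,b)\geq(1-\beta)^2\geq1-2\beta$. Thus $y=(1-\beta,\beta,1-2\beta)\in\Gamma$. Any $R$ with $e_R(y)<\beta$ admits a pair with the required properties.
\end{proof}

\begin{remark}
For $g(z)=-\kappa|z|$ and $d=1$, a pair with $(F_1,F_2,F_3)$ close to $(1,0,1)$ is easy to describe. Let $A=\{B_T>0\}$ with $T$ large. On the complement of $A$, run a lottery of very short duration that produces $A'$ with probability $1/M$. The worst-case prior then in effect chooses between a sure reward and a long shot with mean one. Proposition \ref{ppair} says that every non-convex generator can imitate this choice on the three payoffs in \eqref{eF}.
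\end{remark}

We now use one such pair repeatedly to realize an arbitrary instance of the deterministic problem.

\begin{proposition}\label{preal}
Suppose that $g$ is not convex. Let $h_1,\dots,h_N$ be lattice functions and $\eta>0$. Then there exist $R,\Delta>0$ and rewards satisfying Assumption \ref{ax} such that, for every constraint $\cC$,
\[
V\leq R(v(h)+\eta),\qquad W\geq R(w(h)-\eta).
\]
The rewards are identical if $h_1=\dots=h_N$.
\end{proposition}

\begin{proof}
Let $n\geq1$ be an integer that bounds all the levels. Put $K=Nn$ and choose $\varepsilon\in(0,1)$ with $K\varepsilon\leq\eta$. Take an integer $M>K$, a scale $R$ and a pair $A,A'\in\cF_T$, $T>0$, as in Proposition \ref{ppair}. Let $A''=(A\cup A')^c$ and
\[
H(u,a,b)=R^{-1}\cE[R(u\one_{A''}+a\one_A+b\one_{A'})].
\]
The function $H$ is nondecreasing in each variable and commutes with adding the same constant to all three. It satisfies
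\begin{equation}\label{eH}
H(0,K,M)\leq1,\qquad H(0,0,M)\leq\varepsilon,\qquad H(0,1,M-K)\geq1-\varepsilon .
\end{equation}

Fix $k$, and let $x_1<\dots<x_m$ be the levels of $h_k$, so that $m\leq n$. Set $x_0=0$, $\zeta_0=0$ and
\[
\zeta_j=\zeta_{j-1}^{[T]}\one_{A''}+x_j\one_A+M\one_{A'},\qquad j=1,\dots,m.
\]
We take $\Delta=nT$ and $\xi_k=R\zeta_m$. For a function $\varphi$ on $\mathcal X=\{0,1,\dots,n\}\cup\{M\}$, write $J_j(\varphi)=R^{-1}\cE[R\varphi(\zeta_j)]$. Conditioning on $\cF_T$ gives
\begin{equation}\label{eJ}
J_0(\varphi)=\varphi(0),\qquad J_j(\varphi)=H(J_{j-1}(\varphi),\varphi(x_j),\varphi(M)).
\end{equation}

\emph{Step 1: the holder.} Let $\varphi(x)=(x-\lambda)^+$ with $\lambda\geq0$. Since $J_{j-1}(\varphi)\geq0$, \eqref{eH} and \eqref{eJ} imply
\[
J_j(\varphi)-J_{j-1}(\varphi)\leq H(0,(x_j-\lambda)^+,M)\leq\min\{1,\ (x_j-\lambda)^++\varepsilon\}.
\]
Summing over $j$, we get $\cE[(\xi_k-R\lambda)^+]\leq R(h_k(\lambda)+n\varepsilon)$. Lemmas \ref{lstab} and \ref{lred} give $V\leq R(v(h)+\eta)$.

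\emph{Step 2: one date for the prophet.} Let $\varphi$ be integer-valued and nondecreasing on $\mathcal X$, and assume that
\begin{equation}\label{ealt}
\varphi(n)=\varphi(0)\qquad\text{or}\qquad\varphi(M)\geq\varphi(n)+M-K.
\end{equation}
We claim that
\begin{equation}\label{eone}
J_m(\varphi)\geq\min_{p\in\{0,\dots,n\}}\{\varphi(p)+h_k(p)\}-n\varepsilon .
\end{equation}
In the first case of \eqref{ealt}, this holds because $J_m(\varphi)\geq\varphi(0)=\varphi(n)+h_k(n)$.

In the second case, define integers $u_0=\varphi(0)$ and $u_j=\min\{u_{j-1}+1,\varphi(x_j)\}$. Note that $u_{j-1}\leq\varphi(x_j)\leq\varphi(n)$. If $\varphi(x_j)=u_{j-1}$, then $H(u_{j-1},\varphi(x_j),\varphi(M))\geq u_{j-1}=u_j$. Otherwise $\varphi(x_j)\geq u_{j-1}+1$, and
\[
H(u_{j-1},\varphi(x_j),\varphi(M))\geq u_{j-1}+H(0,1,M-K)\geq u_j-\varepsilon .
\]
By \eqref{eJ} and induction, $J_j(\varphi)\geq u_j-j\varepsilon$. Since $u_m=\min_{0\leq j\leq m}\{\varphi(x_j)+m-j\}$ and $h_k(x_j)=m-j$, we obtain \eqref{eone}.

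\emph{Step 3: all dates for the prophet.} For $y_1,\dots,y_k\in\mathcal X$, define
\[
U_k(y_1,\dots,y_k)=\min_{p_{k+1},\dots,p_N\in\{0,\dots,n\}}\Big\{\Pi(y_1,\dots,y_k,p_{k+1},\dots,p_N)+\sum_{j>k}h_j(p_j)\Big\}.
\]
Then $U_N=\Pi$ and $U_0\geq w(h)$. Fix $y_1,\dots,y_{k-1}$ and let $\varphi=U_k(y_1,\dots,y_{k-1},\cdot)$. This function is integer-valued and nondecreasing, and the minimum in \eqref{eone} equals $U_{k-1}(y_1,\dots,y_{k-1})$.

To check \eqref{ealt}, let $I=\{i<k:y_i=M\}$ and $\mu=\max_{S\in\cC}|S\cap I|$. Suppose first that some $S\in\cC$ contains $k$ and $\mu$ elements of $I$. Then $\varphi(M)\geq(\mu+1)M$, while the choice $p_j=n$ gives $\varphi(n)\leq\mu M+K$. This is the second case of \eqref{ealt}. Suppose now that there is no such $S$. For $y_k\leq n$, every feasible set containing $k$ then has sum at most $(\mu-1)M+K<\mu M$, whereas some feasible subset of $I$ has sum $\mu M$. So $\Pi$ does not depend on $y_k\in\{0,\dots,n\}$, and we are in the first case.

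By \eqref{eone} and Lemma \ref{lbasic}(3), the random variables $\widetilde U_k=R\,U_k(X(1)/R,\dots,X(k)/R)$ satisfy $\cE_{(k-1)\Delta}[\widetilde U_k]\geq\widetilde U_{k-1}-Rn\varepsilon$. Therefore $W=\cE[\widetilde U_N]\geq R(w(h)-\eta)$.
\end{proof}

Proposition \ref{preal} gives $c_g(\cC)\leq v(h)/w(h)$ for all lattice functions with $w(h)>0$, and the same bound for $c_g^{\id}(\cC)$ when these functions are equal. Together with Lemma \ref{lstab} and Theorem \ref{tbetween}, this proves the main result.

\begin{theorem}\label{tmain}
Let $g$ satisfy Assumption \ref{ag}. If $g$ is not convex, then for every constraint $\cC$,
\[
c_g(\cC)=c_*(\cC),\qquad c_g^{\id}(\cC)=c_*^{\id}(\cC).
\]
\end{theorem}

\section{Some explicit values of the best constant}

By Theorems \ref{tbetween} and \ref{tmain}, a lower bound on $c_*$ is a prophet inequality for all generators, and an upper bound on $c_*$ applies to every non-convex generator. Most of our lower bounds come from splitting the payoff into thresholds and excesses, as in \cite{KW} and \cite{SC}.

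A \emph{price system} assigns a price $\pi_k(I)\in[0,\infty]$ to each date $k$ and each $I\in\cC$ with $I\subset\{1,\dots,k-1\}$. The price must be infinite if $I+k\notin\cC$. Along a set $S\in\cC$, we write $p_k=\pi_k(S\cap\{1,\dots,k-1\})$.

\begin{lemma}\label{lprice}
Let $h\in\cH^N$, and suppose that a price system satisfies
\begin{equation}\label{eprice}
\sum_{k\in S}p_k+\sum_{k=1}^Nh_k(p_k)\geq c\qquad\text{for every }S\in\cC .
\end{equation}
Then $v(h)\geq c$. If $h$ comes from rewards as in Lemma \ref{lred}, the policy that exercises exactly when $X(k)\geq p_k$ has $g$-expected payoff at least $c$.
\end{lemma}

\begin{proof}
Since $h_k$ is nonincreasing and $1$-Lipschitz, we have $a+h_k(a-b)\geq h_k(p)+\min\{a,p+b\}$. By \eqref{erec}, with $p=\pi_k(I)$,
\[
v_{k-1}(I)\geq h_k(p)+\min\{v_k(I),\ p+v_k(I+k)\},
\]
where the second entry is omitted if $p=\infty$. Starting from $I=\emptyset$ and following a minimizer at each date, we obtain a set $S\in\cC$ for which the left-hand side of \eqref{eprice} is at most $v(h)$.

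The payoff of the policy is $\sum_{k\in S}p_k+\sum_k(X(k)-p_k)^+$. By \eqref{eprice}, it is at least $c+\sum_k[(X(k)-p_k)^+-h_k(p_k)]$. The last sum has $g$-expectation zero, because $p_k$ is known at date $k-1$.
\end{proof}

We begin with the contract that allows $L$ exercises, at most one per date.

\begin{theorem}\label{tL}
Let $L\geq1$.
\begin{description}
\item[(1)] We have $c_*(\cC_{N,L})\geq1-(\frac L{L+1})^L$, with equality for all $N\geq L(L+1)$.
\item[(2)] For $N\geq L$, we have $c_*^{\id}(\cC_{N,L})=\frac1LE[\min\{\nu,L\}]$, where $\nu$ is binomial with parameters $N$ and $L/N$. As $N\to\infty$, this tends to $1-e^{-L}L^L/L!$.
\end{description}
\end{theorem}

\begin{proof}
For this constraint, $\Pi(p)=\min_{\lambda\geq0}\{L\lambda+\sum_k(p_k-\lambda)^+\}$. Moreover, $(p_k-\lambda)^++h_k(p_k)\geq h_k(\lambda)$, with equality at $p_k=\lambda$. Hence
\begin{equation}\label{ewL}
w(h)=\min_{\lambda\geq0}\Big\{L\lambda+\sum_{k=1}^Nh_k(\lambda)\Big\}.
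\end{equation}
By scaling, it suffices to consider $w(h)=L$.

(1) Put $\lambda_j=(\frac L{L+1})^j$ and $s_j=\lambda_1+\dots+\lambda_j$ for $0\leq j\leq L$, so that $s_j=L(1-\lambda_j)$. Use the price $\lambda_j$ when $j\geq1$ rights remain. Suppose that $S$ leaves $j$ rights unused. Then $\sum_{k\in S}p_k=s_L-s_j$. If $j\geq1$, all prices along $S$ are at most $\lambda_j$, and \eqref{ewL} gives
\[
\sum_kh_k(p_k)\geq\sum_kh_k(\lambda_j)\geq L-L\lambda_j=s_j .
\]
For $j=0$, the bound $\sum_kh_k(p_k)\geq s_0=0$ is trivial. Lemma \ref{lprice} yields $v(h)\geq s_L=(1-\lambda_L)w(h)$.

For sharpness we may take $N=L(L+1)$, since further dates can be given $h_k=0$. Divide the dates into $L+1$ consecutive blocks of length $L$, labelled $L,L-1,\dots,0$ in the order of time. Put $\lambda_{L+1}=0$ and, for $k$ in block $i$,
\[
h_k(\lambda)=(\lambda_i-\lambda)^+-(\lambda_{i+1}-\lambda)^+,\qquad\lambda\geq0 .
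\]
Then $\sum_kh_k(\lambda)=L(1-\lambda)^+$, so $w(h)=L$. For $i<L$, the sum of $h_k(0)$ over block $i$ is $L(\lambda_i-\lambda_{i+1})=\lambda_{i+1}$.

Write $v_k^j$ for $v_k(I)$ when $j=L-|I|$ rights remain, and let $b_k=\sum_{l>k}h_l(0)$. We show by backward induction that $v^j_k\leq\min\{b_k,s_j\}$. This is clear for $k=N$ and for $j=0$. By monotonicity, we may insert the bounds at date $k$ into \eqref{erec}. Let $k$ lie in block $i$. If $i<j$, then
\[
v^j_{k-1}\leq b_k+h_k(0)=b_{k-1}\leq s_j.
\]
If $i\geq j$, then $b_k\geq s_j$ and $h_k(\lambda_j)=0$, so
\[
v^j_{k-1}\leq s_j+h_k(s_j-s_{j-1})=s_j\leq b_{k-1}.
\]
This completes the induction, and $v(h)\leq s_L=(1-\lambda_L)w(h)$.

(2) If all $h_k$ are equal and $w(h)=L$, then \eqref{ewL} gives $h_k(\lambda)\geq h^\circ_k(\lambda):=\frac LN(1-\lambda)^+$ for $\lambda\geq0$. We have $h^\circ\in\cH^N$ and $w(h^\circ)=L$. By Lemma \ref{lstab}, $h^\circ$ attains the infimum. It corresponds to classical independent rewards that equal $1$ with probability $L/N$ and $0$ otherwise. So $v(h^\circ)=E[\min\{\nu,L\}]$ by Lemma \ref{lred} with $g=0$. The limit follows from the Poisson approximation.
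\end{proof}

\begin{remark}
The lower bound in (1) remains valid with any smaller number in place of $w(h)$, in particular with $W$. So for every $g$, the holder secures $(1-(\frac L{L+1})^L)W$ by the following rule: with $j$ rights left, exercise at the first date where $X(k)\geq\frac WL(\frac L{L+1})^j$. For $L=1$ this is the threshold $W/2$ of \cite{KW}. The same constant occurs in online $b$-matching, see \cite{KP}. The constant in (2) is known in the linear theory as the correlation gap, see \cite{Y}.
\end{remark}

We turn to a refracting period. The proof below also shows that the optimal thresholds are nonincreasing in the number of remaining rights. Under Assumption \ref{ax}, more rights therefore never delay the first exercise, whatever the generator. A comparison of this kind with the single stopping problem is proved in \cite[Section 4]{L} for sublinear generators and general rewards.

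\begin{proposition}
We have $c_*(\cC_{N,L,\delta})\geq1/2$ for all $N,L,\delta$. If $N\geq2$ and $\delta\geq2$, then $c_g(\cC_{N,L,\delta})=1/2$ for every generator $g$.
\end{proposition}

\begin{proof}
Let $u_j(k)$ be the value in \eqref{erec} when $j$ rights remain and $k$ is the first available date. Then $v(h)=u_L(1)$, and $u_j(k)=0$ if $j=0$ or $k>N$. Otherwise
\[
u_j(k)=u_j(k+1)+h_k(a_j(k)),\qquad a_j(k)=u_j(k+1)-u_{j-1}(k+\delta).
\]
Let $m_j=u_j-u_{j-1}$, so that $a_j(k)-a_{j+1}(k)=m_j(k+\delta)-m_{j+1}(k+1)$.

We show by backward induction on $k$ that, for all $j\geq1$, $m_j$ is nonincreasing on $\{k+1,k+2,\dots\}$ and $a_{j+1}(k)\leq a_j(k)$. This is clear for $k=N$. If it holds for $k$, then
\[
0\leq m_{j+1}(k)-m_{j+1}(k+1)=h_k(a_{j+1}(k))-h_k(a_j(k))\leq m_j(k+\delta)-m_{j+1}(k+1).
\]
Since $m_1=u_1$ is nonincreasing, all $m_j$ are nonincreasing on $\{k,k+1,\dots\}$. Furthermore, $m_{j+1}(k)\leq m_j(k+\delta)\leq m_j(k-1+\delta)$. This is the statement for $k-1$. In particular $m_j\geq0$, and hence $a_j(k)\geq0$, because $u_{j-1}$ is nonincreasing.

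Take $p_k=a_L(k)$. Then $\sum_kh_k(p_k)=u_L(1)$. For a feasible set $\{k_1<\dots<k_n\}$,
\[
\sum_{i=1}^np_{k_i}\leq\sum_{i=1}^na_{L-i+1}(k_i)=\sum_{i=1}^n\big[u_{L-i+1}(k_i+1)-u_{L-i}(k_i+\delta)\big]\leq u_L(1),
\]
since $k_{i+1}\geq k_i+\delta$ and each $u_j$ is nonnegative and nonincreasing. Thus $w(h)\leq2v(h)$.

If $\delta\geq2$, only one of the first two dates can be used. Let the first reward be $1$, let the second be $1/\varepsilon$ with probability $\varepsilon$ and $0$ otherwise, and let the others vanish. This classical example gives $c_0\leq1/(2-\varepsilon)$, and we conclude by Theorem \ref{tbetween}.
\end{proof}

Next, let $\cC$ be the family of independent sets of a matroid with rank function $\rho$. We use the following facts, for which we refer to \cite{O} and \cite{Pe}.
\begin{description}
\item[(a)] Let $\spn(S)=\{k:\rho(S+k)=\rho(S)\}$. The function $\rho_S(J)=\rho(S\cup J)-\rho(S)$ is the rank function of a matroid on the complement of $\spn(S)$, which we call the contraction by $S$.
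\item[(b)] For nonnegative weights $p$, the largest weight of an independent set is $\int_0^\infty\rho(\{k:p_k\geq\lambda\})d\lambda$.
\item[(c)] (Rado--Perfect theorem.) Let $(G_t)_{t\in\mathcal J}$ be a finite family of subsets of a matroid with rank function $\widehat\rho$. The largest independent set whose elements can be assigned to distinct indices $t$, each element lying in its $G_t$, has size $\min_{\mathcal J'\subset\mathcal J}\{\widehat\rho(\bigcup_{t\in\mathcal J'}G_t)+|\mathcal J\setminus\mathcal J'|\}$.
\end{description}
The prices in the next proof are of the type introduced by Kleinberg and Weinberg \cite{KW}. There and in \cite{LS}, they are built from the distributions of the rewards. A non-convex $h_k$ does not come from any distribution, so we construct a substitute by means of (c).

\begin{theorem}\label{tmat}
If $\cC$ is a matroid, then $c_*(\cC)\geq1/2$. Consequently, $V\geq W/2$ for every generator $g$ and all rewards satisfying Assumption \ref{ax}. The constant is sharp for $\cC_{2,1}$.
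\end{theorem}

\begin{proof}
By Lemma \ref{lstab}, we may assume that each $h_k$ is a lattice function, with levels $\Lambda_k\subset\{1,\dots,n\}$. Consider the direct sum of $n$ copies of the matroid, on the ground set $\{1,\dots,N\}\times\{1,\dots,n\}$. Let $\mathcal J=\{(k,x):x\in\Lambda_k\}$ and $G_{(k,x)}=\{(k,l):1\leq l\leq x\}$. Given $\mathcal J'\subset\mathcal J$, let $y_k$ be the largest $x$ with $(k,x)\in\mathcal J'$, or $0$ if there is none. By (b), the union of the $G_t$ over $\mathcal J'$ has rank $\Pi(y)$. Also $|\mathcal J\setminus\mathcal J'|\geq\sum_kh_k(y_k)$.

Hence (c) gives sets $I_1,\dots,I_n\in\cC$ with $\sum_l|I_l|\geq w(h)$ such that, for each $k$, the indices $l$ with $k\in I_l$ are assigned to distinct levels $x\geq l$ of $h_k$. It follows that
\begin{equation}\label{elayer}
h_k(p)\geq\sum_{l:\,k\in I_l}\min\{1,(l-p)^+\}=\int_0^n\one_{\{k\in I_{\lceil\lambda\rceil},\ \lambda>p\}}d\lambda,\qquad p\geq0 .
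\end{equation}

Define
\[
\Phi(S)=\sum_{l=1}^n[\rho(S\cup I_l)-\rho(S)],\qquad q_k(S)=|\{l:k\in\spn(S\cup I_l)\}| .
\]
Then $q_k(S)$ is nondecreasing in $S$, and $q_k(S)=\Phi(S)-\Phi(S+k)$ for $k\notin\spn(S)$. We use the prices $\pi_k(I)=q_k(I)/2$ whenever $I+k\in\cC$. Fix $S\in\cC$. By telescoping,
\begin{equation}\label{erev}
\sum_{k\in S}p_k=\tfrac12(\Phi(\emptyset)-\Phi(S)).
\end{equation}

For $k\notin\spn(S)$ we have $p_k\leq q_k(S)/2$. So every $J$ that is independent in the contraction by $S$ satisfies
\[
\sum_{k\in J}p_k\leq\frac12\sum_l|J\cap\spn(S\cup I_l)|\leq\frac12\Phi(S).
\]
Choose $I_l'\subset I_l$ independent in the contraction and of size $\rho(S\cup I_l)-\rho(S)$. By \eqref{elayer}, and by (b) applied to the contraction,
\begin{align*}
\sum_kh_k(p_k)&\geq\int_0^n|\{k\in I'_{\lceil\lambda\rceil}:p_k<\lambda\}|\,d\lambda\\
&\geq\Phi(S)-\int_0^\infty\rho_S(\{k\notin\spn(S):p_k\geq\lambda\})\,d\lambda\geq\frac12\Phi(S).
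\end{align*}
Adding \eqref{erev} and applying Lemma \ref{lprice}, we get $v(h)\geq\Phi(\emptyset)/2\geq w(h)/2$. Sharpness follows from the two-date example in the previous proof.
\end{proof}

In contrast, the polylogarithmic bound of \cite{Ru} for general constraints fails for every non-convex generator. The constraint used below to show this is the block constraint of \cite{BIK}.

\begin{proposition}
Every constraint $\cC$ on $N$ dates satisfies $c_*(\cC)\geq1/(1+2\sqrt N)$. For every $N$, there is a constraint with $c_*(\cC)\leq c_*^{\id}(\cC)\leq2/\lfloor\sqrt N\rfloor$.
\end{proposition}

\begin{proof}
Dates that belong to no feasible set affect neither $v$ nor $w$, so we discard them. Write $v=v(h)$. For $J\in\cC$, use the price $0$ on $J$ whenever exercise is allowed, and the price $\infty$ otherwise. Lemma \ref{lprice} gives $\sum_{k\in J}h_k(0)\leq v$. Next, use a price $\lambda>v$ until the first exercise and $\infty$ afterwards. This gives $v\geq\min\{\lambda,\sum_kh_k(\lambda)\}$, hence $\sum_kh_k(\lambda)\leq v$. By continuity, $\sum_kh_k(v)\leq v$.

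Put $p_k=v$ if $h_k(0)>v/\sqrt N$, and $p_k=0$ otherwise. A feasible set contains at most $\sqrt N$ dates of the first kind. Therefore $\Pi(p)\leq\sqrt Nv$ and $\sum_kh_k(p_k)\leq v+\sqrt Nv$, which proves the lower bound.

For the upper bound, let $m=\lfloor\sqrt N\rfloor$ and divide the first $m^2$ dates into $m$ blocks of length $m$. Let $\cC$ consist of the sets contained in a single block, and take $h_k(\lambda)=(1-\lambda)^+/m$. Since $\Pi(p)\geq\frac1m\sum_{k\leq m^2}p_k$, we have $w(h)\geq m$. On the other hand, $v(h)$ is the classical value for independent Bernoulli rewards with mean $1/m$. The first exercise earns at most $1$, and the later rewards in the same block have total mean at most $1$. So $v(h)\leq2$.
\end{proof}

Finally, we fix the period length. Let $c_{g,\Delta}(L)$ be the infimum of $V/W$ under the constraint $\cC_{N,L}$, taken over all $N$ and all rewards that satisfy Assumption \ref{ax} with the given $\Delta$ and have $W>0$.

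\begin{theorem}\label{tfixed}
Fix $\Delta>0$. If $g$ is convex, then $c_{g,\Delta}(L)\geq1-1/\sqrt{L+3}$. If $g$ is not convex, then $\sup_Lc_{g,\Delta}(L)<1$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem \ref{tconv} and the classical bound $c_0(\cC_{N,L})\geq1-1/\sqrt{L+3}$ of \cite{A}.

If $g$ is not convex, then by continuity there are $z_0,\alpha\in\bR^d$ such that the points $z_\lambda=z_0-\lambda\alpha$ satisfy $2g(z_1)>g(z_0)+g(z_2)$. Let $\pi$ be the projection onto the closed ball of radius $r_0$ centred at $0$. For $0<t<t+s\leq\Delta$, put
\[
p=\tfrac12+\alpha\cdot\pi(B_t),\qquad y=3+z_0\cdot\pi(B_t),\qquad\xi=\frac yp\,\one_{\{U\leq p\}},
\]
where $U$ is a function of $B_{t+s}-B_t$ that is uniformly distributed on $[0,1]$. We take $r_0>0$ so small that $p\in[1/4,3/4]$ and $y\in[2,4]$. Then $2\leq y/p\leq16$, and for $\lambda\in[0,2]$,
\[
E[(\xi-\lambda)^+|\cF_t]=y-\lambda p=3-\lambda/2+z_\lambda\cdot\pi(B_t).
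\]
By \eqref{eshort}, $h(\lambda)=\cE[(\xi-\lambda)^+]$ converges to $3-\lambda/2+\cE[z_\lambda\cdot\pi(B_t)]$ as $s\to0$. By Lemma \ref{lbasic}(2),
\[
|\cE[z_\lambda\cdot\pi(B_t)]-tg(z_\lambda)|\leq|z_\lambda|\,E[(|B_t|+\kappa t-r_0)^+]=o(t).
\]
Choosing first $t$ and then $s$ small, we obtain $\bar h:=(h(0)+h(2))/2<h(1)$.

Now let $N=2L$, with $\xi_k=1$ for $k\leq L$ and $\xi_k=\xi$ for $k>L$. The prophet can take the better of the dates $k$ and $k+L$ for each $k\leq L$. Hence
\[
W\geq\cE\Big[\sum_{k>L}\max\{X(k),1\}\Big]=L(1+h(1)).
\]
On the event that the holder keeps $j$ rights after date $L$, her total payoff is at most
\[
L-j+\lambda j+\sum_{k>L}(X(k)-\lambda)^+
\]
for every $\lambda\geq0$. Its conditional $g$-expectation at date $L$ is therefore at most $L-j+\lambda j+Lh(\lambda)$. The average of these bounds for $\lambda=0$ and $\lambda=2$ is $L(1+\bar h)$, whatever the value of $j$. We conclude that $c_{g,\Delta}(L)\leq(1+\bar h)/(1+h(1))<1$ for all $L$.
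\end{proof}

\end{document}
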